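\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xk}{\widetilde{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\xk}{\widetilde{X}}
\newcommand{\nulls}{\mathcal{H}_0}
\newcommand{\kl}{\widehat{\mathrm{KL}}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}

\title{The false discovery proportion of approximate knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs are usually generated from an estimate of the feature distribution. Barber, Cand\`es and Samworth proved that the false discovery rate at target level $q$ is then at most $qe^\eps+\PP(K>\eps)$, where $K$ is the largest observed KL divergence among the null features. Their theorem bounds the mean of the false discovery proportion (FDP). Under the same assumptions, we control its distribution. We prove finite-sample moment inequalities of every order, the first of which implies their bound. We also prove a bound that is uniform over selection thresholds, and a comparison of the null signs with independent biased coins. None of these bounds involves the number of features. Finally, we determine exactly what the law of $K$ implies about the FDP when there are many discoveries: a pair of limiting laws can occur if and only if
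\[
\E\big(1-qe^\eps/\fdp\big)_+\le \E\big(1-e^{\eps-K}\big)_+\qquad\text{for all }\eps\ge0 .
\]
\end{abstract}

\section{Introduction}

A scientist who screens thousands of features $X_1,\dots,X_p$ for an effect on a response $Y$ typically runs one study and reports one list. The value of that list depends on its false discovery proportion (FDP), the fraction of its entries that carry no information about $Y$ once the other features are known. The false discovery rate (FDR) is the mean of this fraction. An FDR of $10\%$ is consistent with every study having an FDP of $10\%$, and also with one study in ten reporting nothing but false leads.

The knockoff filter \cite{BC15,CFJL18} controls the FDR with no model for $Y$ given $X$, provided that the distribution of $X$ is known. It assigns a statistic $W_j$ to each feature in such a way that the signs of the null statistics are independent fair coins. This property gives much more than FDR control. It yields bounds on the number of false discoveries \cite{JS16}, and confidence bounds for the FDP that hold at all thresholds at once \cite{KR20,LMG24}.

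In applications the distribution of $X$ is estimated, and the null signs are neither fair nor independent. Barber, Cand\`es and Samworth \cite{BCS20} measure the error for feature $j$ by an observed KL divergence $\kl_j$. They show that, for every choice of statistics and every $\eps\ge0$, the knockoff+ filter at level $q$ obeys
\begin{equation}\label{eq:bcs}
\fdr\le qe^\eps+\PP(K>\eps),\qquad K=0\vee\max_{j\text{ null}}\kl_j .
\end{equation}
Ren and Barber \cite{RB24} carry this analysis over to derandomized knockoffs. Zhang \cite{Z26} gives FDR bounds that integrate the conditional odds of each sign, and others that use the total variation distance between the null signs and fair coins. A small total variation distance would transfer every guarantee for exact knockoffs, but it is a strong requirement: for independent signs with any fixed bias, the distance tends to one as the number of nulls grows. Another line of work \cite{FGL25,FGLX25} proves asymptotic control of the FDR, and in \cite{FGL25} of the $k$-familywise error rate, under conditions on the statistics. To our knowledge, it has remained open whether the assumptions behind \eqref{eq:bcs} give more control of the realized FDP than Markov's inequality does.

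We show that they do, and we determine how much. Suppose, for instance, that $q=0.1$ and that $K=0$ outside an event of probability $0.01$. The results of \cite{BCS20} and Markov's inequality bound $\PP(\fdp\ge0.2)$ by $0.51$. Our results bound it by $0.02$ in the limit of many discoveries, and $0.02$ is best possible. More generally, if $K\to0$ and the number of discoveries tends to infinity, both in probability, then $\fdp\le q+o_P(1)$. This needs no rate of convergence and no condition on $p$ or on the statistics.

There are four main results. Theorem~\ref{thm:moments} extends \eqref{eq:bcs} to moments of every order. Theorem~\ref{thm:uniform} controls the FDP uniformly over thresholds. Theorem~\ref{thm:coins} compares the null signs with independent coins, which makes high-probability guarantees for exact knockoffs available for approximate ones. Theorem~\ref{thm:limits} characterizes the possible limiting laws of $K$ and the FDP, and shows that the misspecification terms in the first three results are optimal.

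All of the upper bounds start from a likelihood ratio identity of \cite{BCS20} for a single sign. The difficulty is to pass from one sign to many without paying for the event $\{K>\eps\}$ once per feature. We do so in three ways: by a leave-many-out version of the leave-one-out argument of \cite{BCS20}, by splitting the nulls at random, and by a maximal inequality for the conditional expectation of the error. Related questions arise in privacy auditing. Steinke, Nasr and Jagielski \cite{SNJ23} reveal bits one at a time to dominate them by independent coins when the conditional odds are surely bounded. Their extension to a coordinatewise failure probability has an error that grows with the number of bits. Mahloujifar, Melis and Chaudhuri \cite{MMC24} use a recursion between neighboring values of a count, which is similar in spirit to our leave-many-out argument. Our converse adapts the canonical noise distributions of Awan and Vadhan \cite{AV23}.

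\section{Inference with approximate knockoffs}\label{sec:setting}

We work in the setting of \cite{BCS20}. The rows of $(\X,\Y)\in\mathbb{R}^{n\times p}\times\mathbb{R}^n$ are i.i.d.\ copies of $(X,Y)$. Feature $j$ is null, written $j\in\nulls$, if $X_j$ and $Y$ are independent given $X_{-j}$.

\subsection{Approximate model-X knockoffs}

Let $P_j(\cdot\mid x_{-j})$ be the conditional mass function or density of $X_j$, and let $Q_j(\cdot\mid x_{-j})$ be a fixed estimate with the same support. The rows of the knockoff matrix $\Xk$ are drawn from a kernel $P_{\xk\mid X}(\cdot\mid\X_{i,*})$, independently across rows and without looking at $\Y$. For each $j$, the variables $X_j$ and $\xk_j$ are both discrete or both continuous. The kernel must be \emph{pairwise exchangeable with respect to each $Q_j$}. This means that, if $X$ were drawn from any law with $j$th conditional $Q_j$, swapping $X_j$ and $\xk_j$ would leave the law of $(X,\xk)$ unchanged.

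\subsection{The knockoff filter}

The vector $W=(W_1,\dots,W_p)$ is any function of $(\X,\Xk,\Y)$ with the \emph{flip-sign property}: swapping the columns $\X_j$ and $\Xk_j$ negates $W_j$ and leaves $W_{-j}$ unchanged. For $t\in(0,\infty]$, define
\[
R(t)=\#\{j:W_j\ge t\},\quad V(t)=\#\{j\in\nulls:W_j\ge t\},\quad N(t)=\#\{j\in\nulls:W_j\le -t\}.
\]
At level $q\in(0,1)$ the filter selects $\{j:W_j\ge T\}$, where
\begin{equation}\label{eq:T}
T=\min\Big\{t\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}:\ c+\#\{j:W_j\le-t\}\le qR(t)\Big\}
\end{equation}
and $\min\emptyset=\infty$. The knockoff+ filter uses $c=1$ and the knockoff filter uses $c=0$. We write $R,V,N$ for the counts at $T$, so that $\fdp=V/(R\vee1)$ and $\fdr=\E[\fdp]$. We also write $\G$ for the $\sigma$-field generated by $|W_1|,\dots,|W_p|$ and the non-null statistics. Given $\G$, only the null signs of $W$ are random.

\section{FDP control results}\label{sec:results}

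\subsection{Measuring the error}

The observed KL divergence of \cite{BCS20} is
\[
\kl_j=\sum_{i=1}^n\ell_{ij},\qquad
\ell_{ij}=\log\frac{P_j(\X_{ij}\mid\X_{i,-j})\,Q_j(\Xk_{ij}\mid\X_{i,-j})}{Q_j(\X_{ij}\mid\X_{i,-j})\,P_j(\Xk_{ij}\mid\X_{i,-j})}.
\]
With $K$ as in \eqref{eq:bcs} and $\eps\ge0$, define
\[
D_j=\big(1-e^{\eps-\kl_j}\big)_+,\qquad D=\big(1-e^{\eps-K}\big)_+,\qquad \Delta(\eps)=\E[D].
\]
Then $D$ is the largest of the null $D_j$'s, and
\[
\Delta(\eps)\le\PP(K>\eps).
\]
Every bound below therefore remains true with $\PP(K>\eps)$ in place of $\Delta(\eps)$. The only property of the knockoffs that our upper bounds use is the following consequence of \cite{BCS20}.

\begin{lemma}\label{lem:one}
For each $j\in\nulls$ and each nonnegative function $g$ of $(|W_j|,W_{-j})$,
\begin{equation}\label{eq:one}
\E\big[g\,\One{W_j>0}(1-D_j)\big]\le e^\eps\,\E\big[g\,\One{W_j<0}\big].
\end{equation}
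\end{lemma}

Theorem 2 of \cite{BCS20} allows $\kl_j$ to be replaced by any variables $E_j$ for which \eqref{eq:one} holds with $D_j=\One{E_j>\eps}$. Our upper bounds hold in that setting too, with $\Delta(\eps)=\PP(\max_{j\in\nulls}E_j>\eps)$. They are proved in Appendix~\ref{app:main}.

\subsection{A guarantee for every moment}

Set $\bar R=R\vee1$ for knockoff+ and $\bar R=R+q^{-1}$ for the knockoff filter. For an integer $m\ge1$, let
\[
\fdp_m=\Bigg(\prod_{i=0}^{m-1}\frac{(V-i)_+}{\bar R+i/q}\Bigg)^{1/m}.
\]
Thus $\fdp_1$ is the FDP for knockoff+, and is the modified FDP of \cite{BCS20} for the knockoff filter. The offsets play the same role as in a factorial moment, and are negligible when $m$ is small compared with $qR$.

\begin{theorem}\label{thm:moments}
Let $\eps\ge0$, $\gamma>0$ and $x=qe^\eps/\gamma$. For either filter and every integer $m\ge1$,
\begin{equation}\label{eq:moments}
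\E\bigg[\min\Big\{1,\frac{\fdp_m}{\gamma}\Big\}^m\bigg]\le x^m+\Delta(\eps)\big(1+x+\dots+x^{m-1}\big).
\end{equation}
\end{theorem}

The case $m=\gamma=1$ gives $\E[\fdp_1]\le qe^\eps+\Delta(\eps)$, which implies \eqref{eq:bcs} and its analogue for the knockoff filter. For $x<1$ the error term stays bounded as $m$ grows. We may therefore take $m$ proportional to the number of discoveries.

\begin{corollary}\label{cor:tail}
Let $qe^\eps<\gamma<\gamma'$ and $r\ge1$. The knockoff+ filter obeys
\[
\PP\big(\fdp\ge\gamma',\ R\ge r\big)\le
\Big(\frac{qe^\eps}{\gamma}\Big)^{qr(\gamma'-\gamma)/(q+\gamma)}+\frac{\Delta(\eps)}{1-qe^\eps/\gamma}.
\]
\end{corollary}

Some restriction on $R$ is needed even for exact knockoffs. Under the global null, if the magnitudes are distinct and nonzero and $p\ge 1/q$, the first $\lceil1/q\rceil$ signs are all positive with probability $2^{-\lceil1/q\rceil}$, and the FDP is then one.

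\subsection{A guarantee for every threshold}

The next bound does not depend on the stopping rule \eqref{eq:T}. We interpret $(1-qe^\eps/0)_+$ as $0$.

\begin{theorem}\label{thm:uniform}
For all $\eps\ge0$ and $r>0$,
\begin{equation}\label{eq:uniform}
\E\bigg[\sup_{t>0}\frac{\big(V(t)-e^\eps N(t)\big)_+}{V(t)\vee r}\bigg]\le\Delta(\eps)+30\sqrt{\frac{e^\eps}{r}}.
\end{equation}
In particular, for either filter,
\begin{equation}\label{eq:profile}
\E\bigg[\Big(1-\frac{qe^\eps}{\fdp}\Big)_+\One{R\ge r}\bigg]\le\Delta(\eps)+\frac{30}{\sqrt{qr}}.
\end{equation}
\end{theorem}

To interpret \eqref{eq:uniform}, let $\fdp(t)=V(t)/R(t)$, and let $\widehat{\fdp}(t)=\#\{j:W_j\le-t\}/R(t)$ be its usual estimate. Then
\[
\E\Big[\sup_{t:\,R(t)\ge r}\big(\fdp(t)-e^\eps\,\widehat{\fdp}(t)\big)_+\Big]\le\Delta(\eps)+30\sqrt{e^\eps/r},
\]
with an empty supremum read as $0$. An analyst may thus choose the threshold after seeing all the data, and the term due to misspecification is still $\Delta(\eps)$. We have not tried to optimize the constant $30$.

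\subsection{Are the null signs still coin flips?}

The null signs can be far from independent fair coins in total variation. They are nevertheless dominated, with high probability, by independent coins with a small bias.

This remains nearly true when a few knockoffs are arbitrarily poor. For an integer $k\ge0$, let $D_{(k+1)}$ be the $(k+1)$st largest of $(D_j)_{j\in\nulls}$, or $0$ if $|\nulls|\le k$. Put $\Delta_k(\eps)=\E[D_{(k+1)}]$. This is at most the probability that more than $k$ nulls have $\kl_j>\eps$. Which nulls these are may depend on the data.

\begin{theorem}\label{thm:coins}
On an extension of the probability space there are i.i.d.\ uniform variables $(\xi_j)_{j\in\nulls}$ on $(0,1)$, independent of $\G$, with the following property. For any $0\le\eps<\eps'$, the set
\[
\Ex=\Big\{j\in\nulls:\ W_j>0\ \text{ and }\ \xi_j>\frac{e^{\eps'}}{1+e^{\eps'}}\Big\}
\]
satisfies
\begin{equation}\label{eq:coins}
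\PP(\Ex\ne\emptyset)\le\frac{\Delta(\eps)}{1-e^{\eps-\eps'}}.
\end{equation}
Moreover, for all integers $k,l\ge1$,
\begin{equation}\label{eq:coinsk}
\PP(|\Ex|\ge l)\le\frac{\Delta_k(\eps)}{1-e^{\eps-\eps'}}+2e^{-l/(2k+1)}.
\end{equation}
\end{theorem}

Consider any event defined by $W$ that continues to hold when a null sign is changed from negative to positive. By \eqref{eq:coins}, its probability is at most its probability under independent null signs with odds $e^{\eps'}$, plus $\Delta(\eps)/(1-e^{\eps-\eps'})$. This applies, for example, to the event that the procedure of \cite{JS16} makes at least a given number of false discoveries. It also gives a simultaneous confidence bound.

\begin{corollary}\label{cor:sim}
Let $0\le\eps<\eps'$ and $\alpha,b\in(0,1)$. With probability at least $1-\alpha-\Delta(\eps)/(1-e^{\eps-\eps'})$,
\[
V(t)\le\frac{\log(1/\alpha)+\#\{j:W_j\le-t\}\,\log(1/b)}{\log\big(1+(1-b)e^{-\eps'}\big)}\qquad\text{for all }t>0 .
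\]
\end{corollary}

For exact knockoffs, taking $b=\alpha$, $\eps=0$ and $\eps'\downarrow0$ recovers the bound of Katsevich and Ramdas \cite{KR20}, with its constant $\log(1/\alpha)/\log(2-\alpha)$.

\subsection{A matching converse}

Could the law of $K$ imply anything more about the FDP? When there are many discoveries, it cannot. By a \emph{problem} we mean a choice of $n$, $p$, the data distribution, the $Q_j$'s, the knockoff kernel and the statistics, as in Section~\ref{sec:setting}. The proofs for this subsection are in Appendix~\ref{app:more}.

\begin{theorem}\label{thm:limits}
Fix $q\in(0,1)$, and let $\kappa$ and $\nu$ be probability measures on $[0,\infty]$ and $[0,1]$, respectively. The following are equivalent.
\begin{itemize}
\item[(i)] There is a sequence of problems for which the knockoff+ filter has $R\to\infty$ in probability, and the laws of $K$ and $\fdp$ converge weakly to $\kappa$ and $\nu$.
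\item[(ii)] For every $\eps\ge0$,
\[
\int\big(1-qe^\eps/y\big)_+\,\nu(dy)\le\int\big(1-e^{\eps-k}\big)_+\,\kappa(dk).
\]
\end{itemize}
When (ii) holds, the sequence can be chosen so that $\limsup\PP(K>\eps)\le\kappa((\eps,\infty])$ for every $\eps\ge0$.
\end{theorem}

If only one tail probability of $K$ is known, as in \eqref{eq:bcs}, a single inequality remains.

\begin{corollary}\label{cor:limits}
Fix $\eps\ge0$ and $\delta\in[0,1]$. Along sequences of problems with $R\to\infty$ in probability and $\limsup\PP(K>\eps)\le\delta$, the possible limiting laws of the knockoff+ FDP are exactly the laws $\nu$ on $[0,1]$ with
\[
\int\big(1-qe^\eps/y\big)_+\,\nu(dy)\le\delta .
\]
\end{corollary}

It is tempting to read \eqref{eq:bcs} as saying that the FDP is at most about $qe^\eps$ unless the event $\{K>\eps\}$ occurs. Corollary~\ref{cor:limits} shows that this is false. Whenever $qe^\eps\le1-\delta$, the FDP can converge in probability to $qe^\eps/(1-\delta)$. An exceptional event of probability $\delta$ can therefore inflate the FDP on nearly every data set.

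The corollary also shows that our error terms are optimal. Take $qe^\eps<\gamma\le1$, $x=qe^\eps/\gamma$ and $\delta\le1-x$. Let $\nu$ put mass $\delta/(1-x)$ at $\gamma$ and the rest at $qe^\eps$, and consider the corresponding sequence of problems.
\begin{itemize}
\item The left side of \eqref{eq:moments} tends to $x^m+\delta(1+\dots+x^{m-1})$ for every $m$, and the left side of \eqref{eq:profile} tends to $\delta$ for every $r$.
\item The FDP is near $\gamma$ with limiting probability $\delta/(1-x)$. This matches the second term of Corollary~\ref{cor:tail} as the gap between its two levels shrinks.
\item Suppose $e^\eps<e^{\eps'}<\gamma/q$. On the event that the FDP is near $\gamma$, we have $V\to\infty$ and $V\ge(\gamma/q-o(1))N$. By the strong law of large numbers, any coupling as in Theorem~\ref{thm:coins} must then have $\liminf\PP(\Ex\ne\emptyset)\ge\delta/(1-x)$. Since $q$ is free in that theorem, we may take $q<e^{-\eps'}$ and let $\gamma\downarrow qe^{\eps'}$. Hence the factor in \eqref{eq:coins} cannot be reduced.
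\end{itemize}

\section{Examples}

\subsection{Square-integrable errors in the likelihood ratio}

Because our bounds do not involve $p$, a bound on the mean of $K$ is enough to apply them. The following variant of \cite[Lemma 3]{BCS20} assumes a second moment in place of a uniform bound. It is proved in Appendix~\ref{app:more}.

\begin{lemma}\label{lem:second}
If $\sigma^2=\E[\max_j\ell_{1j}^2]<\infty$, then
\[
\Delta(0)\le\E[K]\le\eta:=\frac{n\sigma^2}{2}+\sigma\sqrt{2n\log(p+1)} .
\]
\end{lemma}

Since $(y-q)_+\le(1-q/y)_+$ on $[0,1]$, Theorem~\ref{thm:uniform} gives
\[
\E\big[(\fdp-q)_+\One{R\ge r}\big]\le\eta+30/\sqrt{qr}.
\]
For $\eta>0$, Theorem~\ref{thm:coins} shows that the null signs are dominated by independent coins with log-odds $\sqrt\eta$, outside an event of probability at most $\sqrt\eta+\eta$.

\subsection{Gaussian knockoffs}

Suppose that $X\sim\mathcal{N}(0,\Theta^{-1})$ and that Gaussian knockoffs are built from an estimate $\widetilde\Theta$. Let
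\[
\delta_\Theta=\max_j\Theta_{jj}^{-1/2}\,\|\Theta^{-1/2}(\widetilde\Theta_j-\Theta_j)\|_2 .
\]
By \cite[Lemma 5]{BCS20}, $K\to0$ in probability if $p\to\infty$, $\log p=o(n)$ and $\delta_\Theta\sqrt{n\log p}\to0$. The conclusion drawn there is $\fdr\le q+o(1)$. Under the same conditions, Corollary~\ref{cor:tail} gives $\PP(\fdp\ge\gamma',R\ge r)\to0$ for every $\gamma'>q$ and every sequence $r\to\infty$. The simultaneous bound of Corollary~\ref{cor:sim} has asymptotic coverage at least $1-\alpha$ for every fixed $\eps'>0$. These stronger guarantees require no additional accuracy in $\widetilde\Theta$.

\section{Discussion}

The quantity that governs the FDR of approximate knockoffs also governs their realized FDP, and Theorem~\ref{thm:limits} gives the exact relation in the limit of many discoveries. That theorem concerns what follows from the law of $K$ alone. Its examples have $n=1$ and use statistics designed to exploit the error in the knockoffs, so better bounds may hold for particular sample sizes, distributions or statistics. As with \eqref{eq:bcs}, applying our bounds numerically requires outside information on $\Delta(\eps)$. It would be useful to obtain such information from unlabeled data.

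\appendix

\section{Proofs of main results}\label{app:main}

Throughout, $\lambda=e^\eps\ge1$. We use Ville's inequality: a nonnegative martingale with mean $a$ ever reaches a level $u>0$ with probability at most $a/u$.

\subsection{Proof of Lemma~\ref{lem:one}}

Let $\mathcal{A}_j$ be generated by $\X_{-j}$, $\Xk_{-j}$, $\Y$ and the unordered pair of columns $\{\X_j,\Xk_j\}$. By the flip-sign property, $(|W_j|,W_{-j})$ is $\mathcal{A}_j$-measurable. The proof of \cite[Lemma 2]{BCS20} shows that, for null $j$, there is an $\mathcal{A}_j$-measurable $\rho_j$ such that
\[
\PP(W_j>0\mid\mathcal{A}_j)=e^{\rho_j}\,\PP(W_j<0\mid\mathcal{A}_j),\qquad \kl_j=\rho_j\ \text{ on }\{W_j>0\}.
\]
Hence $\E[g\One{W_j>0}e^{-\kl_j}]=\E[g\One{W_j<0}]$. The lemma follows because $1-D_j\le\lambda e^{-\kl_j}$. \qed

\subsection{Proof of Theorem~\ref{thm:moments} and Corollary~\ref{cor:tail}}

Condition on $\G$. Let $I=\{j\in\nulls:W_j\ne0\}$ and $S=\{j\in I:W_j>0\}$. For $s\subseteq I$, put $\mu(s)=\PP(S=s\mid\G)$ and $d(s)=\E[D\mid\G,S=s]$, with $d(s)=0$ if $\mu(s)=0$. Apply Lemma~\ref{lem:one} with $g$ equal to $\One{S\setminus\{j\}=s\setminus\{j\}}$ times an arbitrary nonnegative $\G$-measurable variable. Since $D_j\le D$, we obtain, almost surely,
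\begin{equation}\label{eq:edge}
(1-d(s))\,\mu(s)\le\lambda\,\mu(s\setminus\{j\})\qquad\text{for all }j\in s\subseteq I .
\end{equation}

Each $s\subseteq I$ determines a vector $W$, and so a threshold $T_s$. Let
\[
A_s=\{j\in I:|W_j|\ge T_s\},\qquad V_s=|A_s\cap s|,\qquad N_s=|A_s\setminus s| .
\]
Call $(s,J)$ an \emph{$i$-pair} if $J\subseteq A_s\cap s$ and $|J|=i$, and call $s\setminus J$ its \emph{image}. The image is obtained by reversing the signs of $i$ false discoveries. The next lemma extends \cite[Lemma 6]{BCS20}, which corresponds to $i=1$.

\begin{lemma}\label{lem:many}
All $i$-pairs with a given image have the same values of $T_s$, $V_s$ and $N_s$. There are at most $\binom{N_s+i}{i}$ such pairs.
\end{lemma}

\begin{proof}
Let $(s,J)$ and $(s',J')$ have image $u$, with $T_s\le T_{s'}$. The case $i=0$ is trivial, so assume $i\ge1$; both thresholds are then finite. Every index in $J\cup J'$ has magnitude at least $T_s$, and $|J|=|J'|$. The configurations $s=u\cup J$ and $s'=u\cup J'$ therefore have the same number of statistics $\ge T_s$, and the same number $\le-T_s$. So $T_s$ satisfies the condition in \eqref{eq:T} for $s'$, and $T_{s'}=T_s$. Writing $A$ for the common set $A_s$, we have $V_s=|A\cap u|+i$ and $N_s=|A\setminus u|-i$. Finally, a pair with image $u$ is determined by $J$, which is an $i$-element subset of $A\setminus u$.
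\end{proof}

Let $\beta=q/\gamma$, so that $x=\beta\lambda$. For $s$ with $V_s\ge m$ and for $0\le i\le m$, define
\[
\Phi_i(s)=\frac{\binom{V_s}{i}}{\binom{N_s+i}{i}}=\prod_{l=0}^{i-1}\frac{V_s-l}{N_s+1+l},\qquad
w(s)=\min\{1,\beta^m\Phi_m(s)\}.
\]
Set $w(s)=0$ if $V_s<m$. For either filter, $N+1\le q\bar R$ whenever $V\ge1$. Therefore
\begin{equation}\label{eq:w}
\min\{1,\fdp_m/\gamma\}^m\le w(S).
\end{equation}
The factors in $\Phi_m$ decrease with $l$, so $\Phi_i\ge\Phi_m^{i/m}$. As $\min\{1,y\}\le y^{i/m}$ for $y>0$, it follows that
\begin{equation}\label{eq:interp}
w(s)\le\beta^i\Phi_i(s)\qquad(0\le i\le m,\ V_s\ge m).
\end{equation}

We now spread the weight $w(s)$ evenly over the images of its $i$-pairs. Define
\[
f_i(u)=\lambda^i\sum_{\substack{i\text{-pairs }(s,J):\\ s\setminus J=u,\ V_s\ge m}}\frac{w(s)}{\binom{V_s}{i}},\qquad
a_i=\sum_{u\subseteq I}f_i(u)\mu(u).
\]
By \eqref{eq:interp}, each term of the first sum is at most $\beta^i/\binom{N_s+i}{i}$. Lemma~\ref{lem:many} then gives
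\begin{equation}\label{eq:load}
f_i(u)\le x^i\qquad\text{for all }u\subseteq I\text{ and }0\le i\le m .
\end{equation}

Let $i<m$. For each $i$-pair $(s,J)$ with $V_s\ge m$, apply \eqref{eq:edge} at $s\setminus J$ and average over the $V_s-i$ indices $j\in(A_s\cap s)\setminus J$. Each $(i+1)$-pair arises in $i+1$ ways, and $(V_s-i)\binom{V_s}{i}=(i+1)\binom{V_s}{i+1}$. Summing with weights $\lambda^iw(s)/\binom{V_s}{i}$ gives
\[
\sum_uf_i(u)(1-d(u))\mu(u)\le a_{i+1}.
\]
With \eqref{eq:load}, this yields $a_i\le a_{i+1}+x^i\,\E[D\mid\G]$. Since $a_0=\E[w(S)\mid\G]$ and $a_m\le x^m$,
\[
\E[w(S)\mid\G]\le x^m+\E[D\mid\G]\sum_{i=0}^{m-1}x^i .
\]
Taking expectations and using \eqref{eq:w} proves the theorem.

For Corollary~\ref{cor:tail}, take $m=1+\lfloor qr(\gamma'-\gamma)/(q+\gamma)\rfloor$. If $\fdp\ge\gamma'$ and $R\ge r$, then for $0\le i\le m-1$,
\[
V-i\ge\gamma R+(\gamma'-\gamma)r-i\ge\gamma(R+i/q).
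\]
So $\fdp_m\ge\gamma$ on this event. By \eqref{eq:moments}, its probability is at most $x^m+\Delta(\eps)/(1-x)$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

We use a random half of the nulls to locate the worst threshold, and apply Lemma~\ref{lem:one} to the other half. For $a,b\ge0$, let
\[
H(a,b)=\max\{a,\lambda b,r\},\qquad F(a,b)=\frac{a-\lambda b}{H(a,b)}\in[-1,1].
\]
The left side of \eqref{eq:uniform} equals $\E\sup_{0<t\le\infty}F(V(t),N(t))$. The numerator and denominator of $F$ each change by at most $|a-a'|+\lambda|b-b'|$ between $(a,b)$ and $(a',b')$. Since $|F|\le1$,
\begin{equation}\label{eq:lip}
|F(a,b)-F(a',b')|\le2\,\frac{|a-a'|+\lambda|b-b'|}{H(a,b)}.
\end{equation}

\emph{Step 1: splitting.} Assign each null to one of two groups by a fair coin, independently of everything else. Let $V'(t),N'(t)$ be twice the counts within the first group, and $V''(t),N''(t)$ twice the counts within the second. Then $V'-V=V-V''$ and $N'-N=N-N''$ at every $t$. Define
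\[
Z=\sup_t\frac{|V'(t)-V(t)|+\lambda|N'(t)-N(t)|}{H(V(t),N(t))}.
\]
Given the data, $V'(t)-V(t)$ is a simple random walk $(S_k)$ evaluated at time $V(t)$, and likewise for $N$. The H\'ajek--R\'enyi inequality \cite{HR55} states that $\PP(\sup_kc_k|S_k|\ge y)\le y^{-2}\sum_kc_k^2$ for positive nonincreasing $(c_k)$. For any $b>0$ we have $\sum_{k\ge1}(k\vee b)^{-2}\le2/b$, so integrating over $y$ gives
\[
\E\sup_k\frac{|S_k|}{k\vee b}\le2\sqrt{2/b}.
\]
Using $b=r$ for $V$ and $b=r/\lambda$ for $N$, we get $\E[Z]\le4\sqrt{2\lambda/r}$.

Let $\tau$ be the smallest maximizer of $F(V'(t),N'(t))$ among the nonzero magnitudes $|W_j|$ and $\infty$. Two applications of \eqref{eq:lip} give
\begin{equation}\label{eq:tau}
\sup_tF(V(t),N(t))\le F(V(\tau),N(\tau))+4Z .
\end{equation}

\emph{Step 2: leaving one out.} In this step all counts are evaluated at $\tau$, and $H=H(V,N)$. Fix the split, and let $j$ be a null in the second group. Then $\tau$ is a function of $(|W_j|,W_{-j})$, and so is
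\[
g_j=\frac{\One{|W_j|\ge\tau}}{H(V_{-j}+1,N_{-j}+1)},
\]
where $V_{-j},N_{-j}$ are the counts with $j$ omitted. If $W_j\ge\tau$, the denominator is $H(V,N+1)\le H+\lambda$. If $W_j\le-\tau$, it is $H(V+1,N)\ge H$. Sum \eqref{eq:one} over the second group and average over the split to get
\[
\E\bigg[\frac{(1-D)V''}{H+\lambda}\bigg]\le\E\bigg[\frac{\lambda N''}{H}\bigg].
\]
Since $V''\le2H$ and $H\ge r$, replacing $H+\lambda$ by $H$ costs at most $2\lambda/r$. Replacing $(V'',N'')$ by $(V,N)$ then costs at most $\E[Z]$. Finally, $DV/H\le D$. Hence
\[
\E\big[F(V(\tau),N(\tau))\big]\le\Delta(\eps)+2\lambda/r+\E[Z].
\]

\emph{Step 3: conclusion.} By \eqref{eq:tau}, the left side of \eqref{eq:uniform} is at most $\Delta(\eps)+20\sqrt{2\lambda/r}+2\lambda/r$. This proves \eqref{eq:uniform} if $\sqrt{\lambda/r}\le1/30$. Otherwise its right side exceeds one and there is nothing to prove.

For \eqref{eq:profile}, return to the counts at $T$, where $N\le qR$. If $R\ge r$ and $\fdp>q\lambda$, then $V>q\lambda r$ and
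\[
1-\frac{q\lambda}{\fdp}\le\frac{V-\lambda N}{V\vee(q\lambda r)} .
\]
Now apply \eqref{eq:uniform} with $q\lambda r$ in place of $r$. \qed

\subsection{Proof of Theorem~\ref{thm:coins} and Corollary~\ref{cor:sim}}

Label the nulls $1,\dots,p_0$. Let $\F_j$ be generated by $\G$ and the first $j$ null signs, and let $\pi_j=\PP(W_j>0\mid\F_{j-1})$. Take i.i.d.\ uniform variables $\zeta_j$ independent of the data, and set
\[
\xi_j=\begin{cases}\pi_j\zeta_j,&W_j>0,\\ \pi_j+(1-\pi_j)\zeta_j,&W_j\le0.\end{cases}
\]
Let $\F_j^+$ be generated by $\F_j$ and $\zeta_1,\dots,\zeta_j$. Then $\xi_j$ is $\F^+_j$-measurable and is uniform given $\F_{j-1}^+$. So the $\xi_j$'s are i.i.d.\ and independent of $\G$. Also, $W_j>0$ implies $\xi_j\le\pi_j$.

Fix $\eps<\eps'$ and $k\ge0$. Write
\[
u=1-e^{\eps-\eps'},\qquad \theta=\frac{e^{\eps'}}{1+e^{\eps'}}=\frac{\lambda}{\lambda+1-u},\qquad b_j=(D_j-D_{(k+1)})_+ .
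\]
Then $D_j\le D_{(k+1)}+b_j$ and $\sum_jb_j\le k$. Define
\[
M_j=\E[D_{(k+1)}\mid\F_j],\qquad z_j=\frac{\E[D_{(k+1)}\One{W_j>0}\mid\F_{j-1}]}{\pi_j},
\]
with $z_j=0$ if $\pi_j=0$. The variable $z_j$ is $\F_{j-1}$-measurable, and $M_j=z_j$ on $\{W_j>0\}$. Since $\F_{j-1}\subseteq\sigma(|W_j|,W_{-j})$, Lemma~\ref{lem:one} gives
\[
\pi_j(1-z_j)-\E[b_j\mid\F_{j-1}]\le\lambda(1-\pi_j).
\]
Rearranging, and using $\lambda+1-u\ge1$, we find that
\begin{equation}\label{eq:bias}
\pi_j\le\theta+\E[b_j\mid\F_{j-1}]\qquad\text{on }\{z_j\le u\}.
\end{equation}

Let $B_j=\One{z_j\le u,\ \theta<\xi_j\le\pi_j}$ and $B=\sum_jB_j$. On the event $\{\max_jM_j\le u\}$, every $j\in\Ex$ has $B_j=1$. By Ville's inequality,
\begin{equation}\label{eq:EB}
\PP(|\Ex|>B)\le\Delta_k(\eps)/u .
\end{equation}
By \eqref{eq:bias}, $\E[B_j\mid\F^+_{j-1}]\le\E[b_j\mid\F^+_{j-1}]$. If $k=0$, this forces $B=0$ almost surely, and \eqref{eq:coins} follows. If $k\ge1$, it gives $\E[B]\le k$ and, for $m\ge2$,
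\[
\E\binom{B}{m}\le\sum_{j_1<\dots<j_{m-1}}\E\Big[B_{j_1}\cdots B_{j_{m-1}}\sum_{j>j_{m-1}}b_j\Big]\le k\,\E\binom{B}{m-1}.
\]
Thus $\E\binom Bm\le k^m$, and the binomial theorem gives $\E[(1+\frac1{2k})^B]\le2$. Since $\log(1+\frac1{2k})\ge\frac1{2k+1}$, we have $\PP(B\ge l)\le2e^{-l/(2k+1)}$. Together with \eqref{eq:EB}, this proves \eqref{eq:coinsk}.

For Corollary~\ref{cor:sim} we apply the exponential martingale argument of \cite{KR20} to the coins. Call $j$ a head if $\xi_j\le\theta$ and a tail otherwise. Given $\G$, list the nulls with $W_j\ne0$ in decreasing order of magnitude, breaking ties by index. Put $a=1+(1-b)e^{-\eps'}$, so that $\theta a+(1-\theta)b=1$. Along the list, $a^{\#\text{heads}}\,b^{\#\text{tails}}$ is a martingale with mean one. It stays below $1/\alpha$ with probability at least $1-\alpha$. If $\Ex=\emptyset$, the nulls with $|W_j|\ge t$ include at least $V(t)$ heads and at most $N(t)$ tails. On both events, $a^{V(t)}b^{N(t)}\le1/\alpha$ for all $t$. Take logarithms and use $N(t)\le\#\{j:W_j\le-t\}$. \qed

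\section{Additional proofs}\label{app:more}

\subsection{Proof of Theorem~\ref{thm:limits}}

Both integrands in (ii) are bounded and continuous. So (i) implies (ii), by passing to the limit in \eqref{eq:profile} and then letting $r\to\infty$. For the rest of the proof, assume (ii).

\emph{Step 1: reduction to finitely many values.} Let $U\sim\nu$, let $A=\min\{1,q/U\}$, and let $\rho$ have the law of $e^{-k}$ under $\kappa$. Multiplying (ii) by $c=e^{-\eps}$ gives
\begin{equation}\label{eq:order}
\E(c-A)_+\le\E(c-\rho)_+
\end{equation}
for $0<c\le1$. Since $A,\rho\in[0,1]$, it holds for all real $c$. By Strassen's theorem \cite{S65}, two integrable variables satisfying \eqref{eq:order} for all $c$ can be coupled so that $\E[\rho\mid A]\le A$. Taking $U$ and $\rho$ conditionally independent given $A$, we get $U\,\E[\rho\mid U]\le q$.

For an integer $L>3/q$, set
\[
\rho^{(L)}=\frac{\lceil L\rho\rceil\vee1}{L},\qquad U^{(L)}=\Big(1-\frac3{qL}\Big)\frac{\lceil LU\rceil\vee1}{L}.
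\]
These take finitely many values in $(0,1]$ and converge to $\rho$ and $U$ as $L\to\infty$. They satisfy $\rho^{(L)}\ge\rho$ and
\[
U^{(L)}\,\E[\rho^{(L)}\mid U^{(L)}]\le\Big(1-\frac3{qL}\Big)\Big(q+\frac2L\Big)<q .
\]
It is therefore enough to treat a finitely supported pair $(U,\rho)$ in $(0,1]^2$ with $U\,\E[\rho\mid U]<q$. For such a pair we construct problems in which $R\to\infty$, the FDP converges in law to $U$, and the law of $K$ converges to that of $-\log\rho$ in total variation. A diagonal sequence over $L$ then gives (i). It also gives the last assertion of the theorem, because $\rho^{(L)}\ge\rho$.

\emph{Step 2: writing $\rho$ as a ratio of neighboring probabilities.} This step adapts the construction of canonical noise distributions in \cite{AV23}. Condition on $U=y$, write $\bar\rho=\E[\rho\mid U=y]$, and suppose first that $\rho$ is not conditionally constant. Let $h$ be the right-continuous version of its conditional quantile function, and let
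\[
g(v)=\frac1{\bar\rho}\int_0^vh(v')\,dv' .
\]
The map $g$ is a convex, piecewise linear, increasing bijection of $[0,1]$, with $g(v)<v$ on $(0,1)$. Every $v\in(0,1)$ can therefore be written uniquely as an iterate $g^{-k}(o)$, with $k\in\mathbb{Z}$ and $o\in[g(1/2),1/2)$.

Put $\rho_k(o)=h(g^{-k}(o))$, and let $\omega_k(o)$ be the right derivative of $g^{-k}$ at $o$. The chain rule gives
\begin{equation}\label{eq:shift}
\omega_{k-1}/\omega_k=\rho_k/\bar\rho .
\end{equation}
The sequence $(\rho_k)$ is nondecreasing. It is below $\bar\rho$ for very negative $k$ and above $\bar\rho$ for large $k$. If $v$ is uniform, then $(o,k)$ has density $\omega_k(o)$, and $\rho_k(o)=h(v)$ has the conditional law of $\rho$. Each of the finitely many jumps of $h$ has exactly one iterate in $[g(1/2),1/2)$. So only finitely many sequences $(\rho_k(o))_{k\in\mathbb{Z}}$ occur. By \eqref{eq:shift}, each sequence determines the conditional law of $k$ given $o$. If $\rho$ is conditionally constant, we simply take $\rho_k\equiv\bar\rho$.

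We have now written the law of $(U,\rho)$ as a finite mixture. Discard components of weight zero and label the rest by integers $z$. Component $z$ has a value $y$, a number $\bar\rho$ with $y\bar\rho<q$, and a sequence $(\rho_k)$ in $(0,1]$. Within it, $U=y$, and either $\rho\equiv\rho_k\equiv\bar\rho$, or $\rho=\rho_J$ with $\PP(J=k)\propto\omega_k$.

\emph{Step 3: a law for the null features.} Fix a component, let $\theta=1/(1+\bar\rho)$, and for a large integer $M$ let $a=\lfloor\theta M\rfloor$. For $x\in\{0,1\}^M$ with $|x|$ ones, define
\[
\mu_z(x)\propto\prod_{i=1}^{|x|}\frac1{\rho_{i-a}} .
\]
If $(\rho_k)$ is constant, the coordinates are i.i.d.\ Bernoulli$(\theta)$. Otherwise, for each fixed $k$, as $M\to\infty$,
\[
\frac{\mu_z(|x|=a+k-1)}{\mu_z(|x|=a+k)}=\rho_k\,\frac{a+k}{M-a-k+1}\longrightarrow\frac{\rho_k}{\bar\rho}.
\]
For each $M$ these ratios are nondecreasing in $k$. Their limits are below one at some fixed $k$ and above one at another. So $|x|-a$ has geometric tails, uniformly for large $M$, and by \eqref{eq:shift} it converges to $J$ in total variation. In both cases, $|x|/M\to\theta$ in probability, and the law of $\rho_{|x|-a}$ converges in total variation to the law of $\rho$ in this component.

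\emph{Step 4: the knockoff problem.} Take $n=1$. Let $X_0$ be the component label, drawn with its mixture weight. Given $X_0=z$, draw $x=(X_1,\dots,X_M)$ from $\mu_z$. With $y$ and $\theta$ taken from component $z$, put $s_z=\lfloor M\theta(1-y)/y\rfloor$, and let $s=\max_zs_z$. Let $X_{M+1},\dots,X_{M+s}$ be fair bits, independent of each other and of the preceding features. Let $Y$ be the integer with binary digits $Y_l=X_{M+l}$. Then $\nulls=\{0,\dots,M\}$, and $X$ has full support on a finite product set.

Let every $Q_j$ be uniform, and set $\xk_0=X_0$ and $\xk_j=1-X_j$ for $j\ge1$. This kernel is pairwise exchangeable with respect to each $Q_j$. For $j=0$ this is trivial. For $j\ge1$, the vector $\xk_{-j}$ is a function of $X_{-j}$, and under $Q_j$ the pair $(X_j,\xk_j)$ is conditionally uniform on $\{(0,1),(1,0)\}$. We have $\kl_0=0$ and, for $1\le j\le M$,
\[
\kl_j=\begin{cases}-\log\rho_{|x|-a}\ge0,&X_j=1,\\ \log\rho_{|x|+1-a}\le0,&X_j=0.\end{cases}
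\]
Hence $K=-\log\rho_{|x|-a}$ whenever $|x|\ge1$. By Step 3, the law of $K$ converges as required.

Define $W_0=0$, $W_j=X_j-\xk_j$ for $1\le j\le M$, and
\[
W_{M+l}=(2Y_l-1)(X_{M+l}-\xk_{M+l})\,\One{l\le s_{X_0\vee\xk_0}},\qquad 1\le l\le s .
\]
These statistics have the flip-sign property. Given $X_0=z$, exactly $s_z$ non-null statistics equal $1$ and the others vanish. The only candidate threshold is $t=1$, and in probability
\[
\frac{R(1)}M=\frac{|x|+s_z}{M}\to\frac\theta y,\qquad
\frac{1+M-|x|}{R(1)}\to y\bar\rho<q,\qquad\frac{V(1)}{R(1)}\to y .
\]
So $T=1$ with probability tending to one, $R\to\infty$, and $\fdp\to y$. Averaging over $z$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:limits}}

Necessity follows from \eqref{eq:profile} and $\Delta(\eps)\le\PP(K>\eps)$. For sufficiency, let $\kappa$ put mass $1-\delta$ at $\eps$ and mass $\delta$ at $\infty$, and let $c_0=e^{-\eps}$. In the notation of \eqref{eq:order}, the function $\psi(c)=\E(c-A)_+$ is convex and $1$-Lipschitz, with $\psi(0)=0$ and $\psi(c_0)\le\delta c_0$. Therefore, for $0<c\le1$,
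\[
\psi(c)\le\delta c+(1-\delta)(c-c_0)_+=\E(c-\rho)_+ .
\]
This is condition (ii) of Theorem~\ref{thm:limits}, and the last assertion of that theorem gives $\limsup\PP(K>\eps)\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

Condition on $\X_{i,-j}$, $\Xk_{i,-j}$ and the unordered pair $\{\X_{ij},\Xk_{ij}\}$. By \cite[Lemma 1]{BCS20}, $\ell_{ij}$ then takes the values $\pm|\ell_{ij}|$ with odds $e^{|\ell_{ij}|}$. For $s>0$, the conditional mean of $e^{s\ell_{ij}}$ is
\[
\frac{\cosh((s+\frac12)\ell_{ij})}{\cosh(\ell_{ij}/2)}\le e^{s(s+1)\ell_{ij}^2/2},
\]
because $(\log\cosh)'(v)\le v$ for $v\ge0$. Let $B=\sum_i\max_j\ell_{ij}^2$. The rows are independent, so $\E\exp\{s\kl_j-s(s+1)B/2\}\le1$ for each $j$. It follows that $\E\exp\{sK-s(s+1)B/2\}\le p+1$. By Jensen's inequality,
\[
\E[K]\le\frac{\log(p+1)}s+\frac{(s+1)n\sigma^2}2 .
\]
Taking the infimum over $s$ gives $\E[K]\le\eta$. Finally, $\Delta(0)=\E[1-e^{-K}]\le\E[K]$. \qed

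\end{document}
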